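# From Domination Back to Reduction: A Sharp Converse for Protocol–Objective–Resource Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Wang and Chang proved that a protocol–objective–resource (POR) reduction between two learning paradigms implies domination of their minimax complexities. Their hypothesis is an exact simulation of every learner. We replace it by a much weaker condition and prove a converse. The paradigms may be interactive, and must allow independent restarts.

Suppose the domination inequality holds on a class of $k$ environments only for yes/no objectives, at one fixed confidence level. We show that an $\varepsilon$-approximate reduction then exists, and that domination holds for every objective, with the overhead multiplied by $O(\varepsilon^{-2}\log k)$.

More generally, suppose domination is known for all objectives over a hypothesis family of size $q$. The optimal factor is then
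$$\Theta\big(\varepsilon^{-2}\log(k/\log q)\big)$$
whenever $(k/\log q)^{-1/24}\le\varepsilon\le1/8$. We also show that the slack $\varepsilon$ cannot in general be removed at any overhead.

## 1 Introduction

Complexity theory can concentrate on decision problems because search often reduces to decision. An algorithm that answers yes/no questions can be used to build a solution one bit at a time. Statistical learning has no obvious counterpart. A learning problem usually has many acceptable outputs, and independent runs of a learner return different ones. Bits collected from separate runs need not describe any acceptable hypothesis.

This difficulty limits comparisons between learning paradigms. The main theorem of Su, Wang and Chang (2026, Theorem 3.4) states that a POR reduction from $B$ to $A$, with embedding $\Phi$, threshold map $\Gamma$ and overhead $(a,b)$, gives
$$N_B^\star(\mathcal C;\Gamma(\tau),\delta)\le a\,N_A^\star(\Phi(\mathcal C);\tau,\delta)+b. \tag{1}$$
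To use it, one must reproduce inside $B$ the exact transcript law of every learner for $A$. The theorem gives nothing when this is impossible, and it does not say whether (1) can hold without an underlying simulation. We therefore ask:

> ***Does complexity domination force a reduction to exist, and on which objectives must it be checked?***

Yes/no objectives turn out to be enough, and we determine the cost of relying on them.

**Contributions.**

- **A converse, and domination from a weaker hypothesis.** Theorem 3.3 assumes (1) only for objectives with $q$ possible outputs, where $q=2$ is allowed. It produces an approximate reduction and extends (1) to all objectives. The overhead grows by the factor
$$O\Big(\varepsilon^{-2}\log\min\Big\{k,\ \frac{2+k/\log q}{\varepsilon}\Big\}\Big),\qquad k=|\mathcal C|,$$
and the failure probability grows by $\varepsilon$.

- **A statistical search-to-decision reduction.** One could use about $\log k$ runs to make an output reproducible and then read about $\log k$ bits of it, at total cost $\log^2k$. Proposition 3.1 removes a logarithm by using the bits already read to make later bits cheaper. It also applies to infinite comparison classes (Corollary 3.4).

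- **Matching lower bounds.** Theorem 4.1 shows that the factor is optimal up to an absolute constant, simultaneously in $k$, $q$ and $\varepsilon$, when $k/\log q\ge\varepsilon^{-24}$. Proposition 4.2 gives paradigms that satisfy our hypothesis and admit no exact reduction.

**Scope.** Success is measured by the environment and the learner's output, as with population risk. Both paradigms must allow independent restarts. We count declared resources and place no bound on computation.

## 2 Preliminaries: Procedures, Domination and Reductions

Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant whose value may change, and $[q]=\{1,\dots,q\}$. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $pf$ for the mean of $f$ under $p$.

### 2.1 Procedures and objectives

Fix paradigms $A$ and $B$, a class $\mathcal C$ of environments for $B$, and an embedding $\Phi$. "Under $\theta\in\mathcal C$" means in environment $\theta$ for $B$, and in environment $\Phi(\theta)$ for $A$.

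An *$M$-budget procedure* runs an admissible learner with budget at most $M$. It then returns a randomized measurable function of the learner's visible record. Procedures that return hypotheses count as learners.

**Assumption 2.1 (Restarts).** In each paradigm, a procedure may call finitely many procedures in sequence. Each call uses a fresh execution, independent of the past given the environment and the choice of call. Calls and their budgets may be chosen using earlier outputs and private randomness. If the budgets always sum to at most $M$, the result is an $M$-budget procedure.

*Description and purpose.* This assumption is in force throughout. It holds for unrestricted learners with i.i.d. examples, independent episodes, or memoryless adaptive queries, when costs add.

An *objective* on an output space $\Omega$ is a family $G=(G_\theta)_{\theta\in\mathcal C}$ of measurable subsets of $\Omega$. Let $N_P^\star(G,\delta)$ be the least budget at which some procedure of paradigm $P$ has its output in $G_\theta$ with probability at least $1-\delta$, under every $\theta\in\mathcal C$. It is infinite if there is no such budget.

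### 2.2 Domination and approximate reduction

Let $a\ge1$ and $b\ge0$ be integers.

**Definition 2.2 (Domination).** We say that *$q$-domination* holds with overhead $(a,b)$ if
$$N_B^\star(G,\delta)\le a\,N_A^\star(G,\delta)+b$$
for every objective $G$ on $[q]$ and every $\delta\in(0,1)$. *Test domination* is the same requirement for $q=2$ and $\delta=1/10$ only.

*Description and purpose.* The first condition is (1) for all objectives over a hypothesis family of size $q$. For $q\ge2$ it implies the second, because unused outputs can be declared failures. The second compares only the costs of testing one set of environments against another.

**Definition 2.3 (Approximate reduction).** We say that $B$ *$\varepsilon$-reduces* to $A$ with overhead $(a,b)$ if the following holds. For every $M$-budget procedure of $A$, there is an $(aM+b)$-budget procedure of $B$ whose output law is within $\varepsilon$ of it in total variation, under every $\theta\in\mathcal C$.

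*Description and purpose.* The output may be the whole visible record, so this is transcript simulation up to error $\varepsilon$. A POR reduction reproduces that record exactly. It is therefore a $0$-reduction, and it implies $q$-domination for every $q$.

## 3 Structural Results

### 3.1 Two simulation principles

In both propositions, fix an $M$-budget procedure of $A$ with finite output space $\Omega$. Let $p_\theta$ be its output law under $\theta$.

**Proposition 3.1 (Simulation from tests).** *Assume test domination with overhead $(a,b)$ on an arbitrary class $\mathcal C$. Let $\varepsilon\in(0,1)$ and $N=2^L$ with $L\ge1$. Suppose some distribution $Q$ on $\Omega^N$ satisfies*
$$\mathrm{KL}(p_\theta^{\otimes N}\,\|\,Q)\le\varepsilon^2N\qquad\text{for all }\theta\in\mathcal C. \tag{2}$$
*Then $B$ has a procedure of budget at most $CN(aM+b)$ whose output law is within $2100\,\varepsilon$ of $p_\theta$ in total variation, for every $\theta$.*

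*Description and significance.* Condition (2) lets $A$ learn its own output law from $N$ runs. The proposition says that $B$ can generate an entire output for the price of a constant number of tests of that size. The size of $\Omega$ does not enter.

In the proof, $B$ uses its own randomness to single out a target $y^*\sim p_\theta$. It maintains a rule by which $A$ could compute $y^*$ from some number of runs. Learning a hash of $y^*$ lets $B$ halve that number. Long hashes are needed only when few runs remain and tests are cheap, and the chain rule for relative entropy bounds the total cost.

**Proposition 3.2 (Simulation from one large objective).** *Assume $q$-domination with overhead $(a,b)$, where $q\ge2$, and let $|\mathcal C|=k<\infty$. Let $\varepsilon\in(0,1/8]$, $r=2+k/\log q$ and $R=64r^2/\varepsilon$. If $k\ge R^2$, then $B$ has a procedure of budget $\lceil2\varepsilon^{-2}\log R\rceil(aM+b)$ whose output law is within $6\varepsilon$ of $p_\theta$ in total variation, for every $\theta$.*

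*Description and significance.* With a very large hypothesis family, $A$ does not have to learn its output law. It is enough to name a set of environments for which one sample is representative.

### 3.2 Domination implies reduction

**Theorem 3.3 (Main theorem).** *Let $2\le|\mathcal C|=k<\infty$, $q\ge2$, $\varepsilon\in(0,1/8]$ and $r=2+k/\log q$. Suppose $q$-domination holds with overhead $(a,b)$. Then there is an integer*
$$K\le C\varepsilon^{-2}\log\min\{k,\ r/\varepsilon\}$$
*with the following properties.*

1. *$B$ $\varepsilon$-reduces to $A$ with overhead $(Ka,Kb)$.*
2. *For every objective $G$ on any output space, and every $\delta\in(0,1-\varepsilon)$,*
$$N_B^\star(G,\delta+\varepsilon)\le K\big(a\,N_A^\star(G,\delta)+b\big). \tag{3}$$

*Test domination alone gives both conclusions with $K\le C\varepsilon^{-2}\log k$.*

*Description and significance.* Part 1 is a converse to the theorem of Su, Wang and Chang. Part 2 yields domination without assuming any simulation.

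To put part 2 in their notation, suppose that $\mathbf J_A(\Phi(\theta),h)\preceq\tau$ implies $\mathbf J_B(\theta,h)\preceq\Gamma(\tau)$. Taking $G_\theta=\{h:\mathbf J_A(\Phi(\theta),h)\preceq\tau\}$ gives
$$N_B^\star(\mathcal C;\Gamma(\tau),\delta+\varepsilon)\le K\big(a\,N_A^\star(\Phi(\mathcal C);\tau,\delta)+b\big).$$

The contrapositive is also useful. If no $\varepsilon$-reduction exists with the overhead enlarged by $C\varepsilon^{-2}\log k$, then a single hypothesis test already violates (1).

**Corollary 3.4 (Infinite comparison classes).** *Assume test domination on an arbitrary class $\mathcal C$, and let $\varepsilon\in(0,1/8]$. Then (3) holds for every objective with $m$ possible outputs, with $K\le Cm\,\varepsilon^{-2}\log(1/\varepsilon)$.*

*Description and significance.* For a finite hypothesis family, the factor can be made independent of the comparison class.

## 4 Hardness Relations That Match the Upper Bound

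### 4.1 Message paradigms

Let $A$ reveal i.i.d. observations from a finite set at unit cost. Define $A^{[q]}$ as the following paradigm on the same environments. The learner adaptively chooses an integer $n\ge1$ and a $[q]$-valued function $\varphi$ of $n$ observations. It pays $n$ units and sees the value of $\varphi$ on fresh observations.

Both paradigms satisfy Assumption 2.1. Once its private randomness is fixed, any $[q]$-valued procedure of $A$ can be carried out with at most one such query. So for $B=A^{[q]}$ and the identity embedding, $q$-domination holds with overhead $(1,0)$.

### 4.2 Lower bounds

**Theorem 4.1 (Optimality of the factor).** *Let $q\ge2$, $\varepsilon\in(0,1/8]$ and $k/\log q\ge\varepsilon^{-24}$. There are an i.i.d. paradigm $A$ with $k$ environments and an objective $G$ such that, for $\delta=1/2-3\varepsilon$,*
$$N_A^\star(G,\delta)\le1,\qquad N_{A^{[q]}}^\star(G,\delta+\varepsilon)\ge\frac{\log(k/\log q)}{1024\,\varepsilon^2}.$$

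*Description and significance.* In this range $\log(r/\varepsilon)=O(\log(k/\log q))$. The best possible factor in either part of Theorem 3.3 is therefore
$$\Theta\big(\varepsilon^{-2}\log(k/\log q)\big).$$
In particular, domination for hypothesis families of size $\exp(k^{0.99})$ improves on test domination by only a constant factor in the worst case.

**Proposition 4.2 (Necessity of the slack).** *Let $2\le q<k$. There are an i.i.d. paradigm $A$ with $k$ environments and an objective $G$ such that, for every $\delta\in(0,1)$,*
$$N_A^\star(G,\delta)\le1,\qquad N_{A^{[q]}}^\star(G,\delta)\ge\frac{\log(1/(k\delta))}{\log(k-1)}.$$

*Description and significance.* Letting $\delta\to0$ shows that no $0$-reduction with the identity embedding exists at any overhead. Thus our hypothesis is strictly weaker than a POR reduction, and (3) fails with $\varepsilon=0$ for every finite $K$.

## 5 Related Work

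The closest work is Su, Wang and Chang (2026), who supply the framework and the implication from reduction to domination. Recovering a simulation from risk comparisons goes back to Blackwell (1953) and Le Cam (1964), and Greenshtein (1996) treats sequential experiments. The minimax step in Proposition 3.2 is the classical argument. These criteria use all decision problems. Comparisons with a bounded number of decisions appear in Blackwell (1953) and Torgersen (1991). Our question is how much repetition makes up for that restriction.

Mu et al. (2021), Farooq et al. (2024) and Haapasalo (2026) characterize exact simulation between fixed i.i.d. experiments in the large-sample limit, using Rényi divergences. Li and Liu (2026) compare experiments under sequential stopping. Theorem 3.3 has a different hypothesis, holds at every budget, and has constants that do not depend on the protocols.

The paradigm $A^{[q]}$ is a version of the batch sampling model of Steinhardt, Valiant and Wager (2016) and Feldman and Ghazi (2017), with variable batch sizes. Comparing to a reference distribution, as in Theorem 4.1, is a standard method there. Feldman (2017) relates search and decision problems for statistical queries. Acharya, Canonne and Tyagi (2018) simulate an $m$-valued sample from $O(m)$ one-bit messages in expectation. Corollary 3.4 has the same dependence on $m$ for any paradigm satisfying test domination. Aaronson (2014) converts sampling problems into search problems in a computational setting.

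Proposition 3.1 uses several known ideas:

- Correlated sampling makes outputs reproducible (Bun et al., 2023).
- The expected-rank estimate in Lemma A.1 is from the Poisson matching lemma of Li and Anantharam (2021).
- Hashing against side information comes from Slepian and Wolf (1973), and adaptive hash lengths are used by Braverman and Rao (2014).
- Averaging sequential predictors turns redundancy into estimation risk (Yang and Barron, 1999).

The step we believe to be new is the descent through successively cheaper decoders, with its total cost charged to a single redundancy bound.

## 6 Conclusion

For paradigms with restarts, complexity domination and approximate reducibility determine each other up to a logarithmic factor. Hypothesis tests suffice to certify both. The optimal factor depends on the hypothesis family only through $\log(k/\log q)$, in the range of Theorem 4.1.

### 6.1 Limitations and Future Work

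We do not claim a matching lower bound when $\varepsilon<(k/\log q)^{-1/24}$. Assumption 2.1 can fail under memory limits or irreversible task streams. Objectives that depend on hidden protocol coordinates, or on regret incurred during execution, are not covered. Efficient versions of the compilers remain open.

## Broader Impact Statement

The results are mathematical comparisons of learning interfaces, and we foresee no direct societal risk from them.

## Appendix A: Detailed Proofs

A *run* is an independent execution of the fixed procedure of $A$. Its output has law $p_\theta$. The procedures we build for $B$ never observe runs, which serve only to define objectives.

### A.1 Auxiliary lemmas

Let $E=(E_y)_{y\in\Omega}$ be independent exponential variables of mean one. A distribution $p$ orders $\Omega$ by increasing $E_y/p(y)$. The ratio is infinite when $p(y)=0$, and ties are broken in a fixed way. Let $W(p)$ be the first element in this order, and define the shortlist
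$$S_\beta(p)=\Big\{y:\ E_y/p(y)\le(1+\beta)\min_zE_z/p(z)\Big\}.$$

**Lemma A.1 (Exponential races).** *The element $W(p)$ has law $p$. Let $D=\mathrm{KL}(p\|p')<\infty$, $\beta\in(0,1]$ and $s\ge0$. Let $\mathrm{rk}$ be the position of $W(p)$ in the order of $p'$. Then:*

1. $\mathbb E\,|S_\beta(p')|\le1+\beta$;
2. $\Pr[W(p)\notin S_\beta(p')]\le49D/\beta$;
3. $\mathbb E(\log\mathrm{rk}-s)_+\le9e^{-s}+3D$.

*Proof.* Put $T=\min_yE_y/p(y)$. By the standard properties of independent exponentials, $W(p)\sim p$, and $T$ is exponential of mean one and independent of $W(p)$. Given $W(p)=y$ and $T$, the variables $E_z-Tp(z)$ for $z\ne y$ are exponential of mean one. Hence, for $z\ne y$ and $c\ge0$,
$$\Pr[E_z\le cT\mid W(p)=y]\le(c-p(z))_+. \tag{4}$$
Taking $c=(1+\beta)p(z)$ and summing over $z$ proves part 1 for any distribution, and in particular for $p'$.

On the support of $p'$, let $\rho_y=p(y)/p'(y)$. Put $\psi(\rho)=\rho\log\rho-\rho+1$. Then $D=\sum_yp'(y)\psi(\rho_y)$ and $\psi(\rho)\ge(\sqrt\rho-1)^2$. It follows that
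$$(\rho-1)^2\le9\psi(\rho)\quad(\rho\le4),\qquad \rho\le4\psi(\rho)\quad(\rho>4).$$

For part 2, the elements with $\rho_y>4$ have $p$-mass at most $4D$. If $\rho_y\le4$, then (4) gives
$$\Pr[y\notin S_\beta(p')\mid W(p)=y]\le\sum_zp'(z)\Big(\frac{\rho_y}{1+\beta}-\rho_z\Big)_+.$$
Only terms with $\rho_z\le4$ contribute. For these, the inequality $x\le\beta/4+x^2/\beta$ gives
$$\frac{\rho_y}{1+\beta}-\rho_z\le|\rho_y-1|+|\rho_z-1|-\frac\beta2\le\frac{9\big(\psi(\rho_y)+\psi(\rho_z)\big)}\beta.$$
The conditional probability is therefore at most $9(\psi(\rho_y)+D)/\beta$. Averaging over these $y$, with $p(y)\le4p'(y)$, gives at most $45D/\beta$. Adding $4D$ proves part 2.

For part 3, take $c=\rho_yp'(z)$ in (4) to get $\mathbb E[\mathrm{rk}\mid W(p)=y]\le1+\rho_y$. Since $(\log x-s)_+\le\log(1+xe^{-s})$, Jensen's inequality gives
$$\mathbb E[(\log\mathrm{rk}-s)_+\mid W(p)=y]\le\log\big(1+(1+\rho_y)e^{-s}\big).$$
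For $\rho_y\le e^2$, the right side is at most $9e^{-s}$. For $\rho_y>e^2$, it is at most
$$1+\log\rho_y\le3(\log\rho_y-1)\le3\psi(\rho_y)/\rho_y.$$
Averaging over $y\sim p$ finishes the proof. ∎

Write $u=aM+b$.

**Lemma A.2 (Reading and checking).** *Assume test domination, and let $n,t\ge1$ be integers.*

1. *For every $d:\Omega^n\to\{0,1\}^t$, there is a procedure of $B$ with budget $35tnu$ and the following guarantee. Under any $\theta$ for which $d$, applied to $n$ runs, equals some $v$ with probability at least $0.9$, it returns $v$ with probability at least $1-2^{-t}$.*
2. *For all $\Omega$-valued functions $d,d'$ of at most $n$ runs, there is a procedure of $B$ with budget at most $Ctnu$ and the following guarantee. Suppose $\Pr_\theta[d=y]\ge0.9$. Except with probability $2^{-t}$, it accepts if $\Pr_\theta[d'=y]\ge0.98$ and rejects if $\Pr_\theta[d'=y]<0.9$.*

*Proof.* First take $\varphi:\Omega^n\to\{0,1\}$. Set $G_\theta=\{i\}$ if $\Pr_\theta[\varphi=i]\ge0.9$, and $G_\theta=\{0,1\}$ if neither value is that likely. Then $N_A^\star(G,1/10)\le nM$. So $B$ meets this objective with probability at least $0.9$ at budget $anM+b\le nu$.

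By Hoeffding's inequality, a Hamming ball of radius $14t$ occupies at most a fraction $e^{-0.7t}\le2^{-t}$ of $\{0,1\}^{35t}$. A greedy choice therefore gives $2^t$ codewords at pairwise distance greater than $14t$.

Encode $d$ with this code, and apply the first paragraph to each coordinate on a fresh execution. The errors are independent, and each has probability at most $0.1$. The probability of $7t$ or more errors is at most $e^{-0.7t}$. Nearest-codeword decoding proves part 1.

For part 2, define a bit as follows. Evaluate each of $d$ and $d'$ on a large constant number of fresh batches. Return 1 if $d'$ equals the most frequent value of $d$ on at least 94% of its batches. By Hoeffding's inequality, this bit is correct with probability at least $0.9$ in both stated cases. Apply part 1 to the string consisting of $t$ copies of the bit. ∎

### A.2 Proof of Proposition 3.1

The construction does not depend on $\theta$. We fix $\theta$ for the analysis.

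**Predictors.** For $0\le i<N$, let $Q_i(\cdot\mid x_1,\dots,x_i)$ be the conditional law of coordinate $i+1$ under $Q$. Define it arbitrarily on null histories. Partition $\{0,\dots,N-1\}$ into
$$I_j=\{2^{L-j-1},\dots,2^{L-j}-1\}\quad(0\le j<L),\qquad I_L=\{0\}.$$
Let $\hat p_j$ be the average of $Q_i$ over $i\in I_j$. It is a function of $n_j=2^{L-j}-1$ runs. Put $\Delta_j=\mathbb E_\theta\,\mathrm{KL}(p_\theta\|\hat p_j)$.

Convexity, the chain rule and (2) give $\sum_j|I_j|\Delta_j\le\varepsilon^2N$. Since $|I_j|\ge N2^{-j-1}$,
$$\sum_{j=0}^L2^{-j}\Delta_j\le2\varepsilon^2. \tag{5}$$

**Decoders.** The procedure of $B$ draws $E$. Let $y^*=W(p_\theta)$, which is unknown to $B$ and has law $p_\theta$.

The procedure constructs functions $d_j:\Omega^{n_j}\to\Omega$ for $j=0,\dots,L$. Call a realized $d_j$ *good* if $\Pr_\theta[d_j(X)=y^*]\ge0.9$, where the probability is over fresh runs $X$ only. Because $n_L=0$, the last decoder is a constant, and $B$ outputs it. If $d_L$ is good, this output equals $y^*$.

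Start with $d_0(x)=W(\hat p_0(x))$. Parts 1 and 2 of Lemma A.1, with $\beta=\varepsilon$, give
$$\Pr_{E,X}[d_0(X)\ne y^*]\le49\Delta_0/\varepsilon+\varepsilon\le100\varepsilon.$$
By Markov's inequality, $d_0$ fails to be good with probability at most $1000\varepsilon$.

Let $J=\min\{L,\lfloor\log_4(1/\varepsilon)\rfloor\}$.

**First phase: $1\le j\le J$.** Set $\beta=4^j\varepsilon\le1$ and $t=3j$. Draw a uniformly random function $g:\Omega\to\{0,1\}^t$. Apply Lemma A.2(1) to $g\circ d_{j-1}$, and call the result $v$. Define $d_j(x)$ as the first element of $S_\beta(\hat p_j(x))$ with hash value $v$. If there is none, use $W(\hat p_j(x))$.

Let $X$ consist of fresh runs, independent of everything else, and write $S=S_\beta(\hat p_j(X))$. If $S=\{y^*\}$, then $d_j(X)=y^*$ for every $v$. If $y^*\in S$ and $|S|\ge2$, an error requires either $v\ne g(y^*)$ or a collision between $y^*$ and another element of $S$.

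Condition on $E$, $X$ and a good $d_{j-1}$. When $|S|\ge2$, these two events have total probability at most $2(|S|-1)2^{-t}$. Lemma A.1 and (5) now give
$$\Pr[d_{j-1}\text{ good},\ d_j(X)\ne y^*]\le\frac{49\Delta_j}\beta+2\beta\,2^{-3j}\le100\,\varepsilon\,2^{-j}.$$
Thus $d_{j-1}$ is good and $d_j$ is not with probability at most $1000\varepsilon2^{-j}$.

Including the start, $d_J$ is good except with probability $2000\varepsilon$. This phase uses budget at most $CNu\sum_jj2^{-j}\le CNu$.

**Second phase: $J<j\le L$.** Here $4^{-j}<\varepsilon$. For $t=6j,12j,24j,\dots$, make the following attempt.

1. Draw a fresh uniformly random $g:\Omega\to\{0,1\}^t$. Apply Lemma A.2(1) to $g\circ d_{j-1}$, obtaining $v$.
2. Let $d'(x)$ be the first element in the order of $\hat p_j(x)$ with hash value $v$, or a fixed element if there is none.
3. Apply Lemma A.2(2) to $(d_{j-1},d')$ with parameter $t$. If it accepts, set $d_j=d'$ and go to the next level.

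Each attempt costs at most $CtN2^{-j}u$.

For the analysis, let $\mathrm{rk}_j(x)$ be the position of $y^*$ in the order of $\hat p_j(x)$. Put $s=\log(1/\varepsilon)$, so that $s\le2j$, and define
$$Z_j=\mathbb E\big[(\log\mathrm{rk}_j(X)-s)_+\mid E\big],\qquad \ell_j=e^{s+100Z_j},\qquad t_j^*=2\log_2(100\,\ell_j).$$
Then $t_j^*\le C(j+Z_j)$. Markov's inequality gives $\Pr[\mathrm{rk}_j(X)>\ell_j\mid E]\le0.01$.

By Lemma A.1(3) and (5), $\mathbb E\sum_{j>J}2^{-j}Z_j\le9\varepsilon+6\varepsilon^2$. So, except with probability $15\varepsilon$,
$$\sum_{j>J}2^{-j}Z_j\le1. \tag{6}$$

Condition on $E$ and a good $d_{j-1}$. For a hash function $g$, let $c(g)$ be the probability over $X$ that $\mathrm{rk}_j(X)\le\ell_j$ and some element preceding $y^*$ has the same hash as $y^*$. We have $\mathbb E_g\,c(g)\le\ell_j2^{-t}$. Therefore, when $t\ge t_j^*$,
$$\Pr_g[c(g)>0.01]\le100\,\ell_j2^{-t}\le2^{-t/2}.$$

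Call an attempt *faulty* if any of the following occurs:

- $v\ne g(y^*)$;
- the check violates its guarantee;
- $t\ge t_j^*$ and $c(g)>0.01$.

An attempt is faulty with probability at most $3\cdot2^{-t/2}$. Summing over $t$, level $j$ has a faulty attempt with probability at most $6\cdot8^{-j}\le6\varepsilon2^{-j}$.

Suppose no attempt at this level is faulty. Then any accepted decoder is good. Moreover, an attempt with $t\ge t_j^*$ produces a decoder with success probability at least $0.98$, which is accepted. Since $t$ doubles, the values used at this level sum to at most $C(j+Z_j)$. Under (6), the second phase therefore costs at most
$$CNu\sum_{j>J}2^{-j}(j+Z_j)\le CNu.$$

**Conclusion.** Except with probability $(2000+15+6)\varepsilon$, the construction outputs $y^*$ within budget $CNu$. Stop with an arbitrary output whenever the next call would exceed that budget. We may also cap the number of calls at $CN$, since the bounds above count each call as at least one multiple of $u$. The resulting procedure is admissible by Assumption 2.1. Its output equals a variable of law $p_\theta$ with probability at least $1-2100\varepsilon$. ∎

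### A.3 Proof of Proposition 3.2

Set $n=\lceil2\varepsilon^{-2}\log R\rceil$ and $\eta=2/(\varepsilon R)=1/(32r^2)$. Measure the distance between environments by $\mathrm{TV}(p_\theta,p_{\theta'})$.

**Clusters.** While some remaining environment has more than $k/R$ remaining environments within distance $\varepsilon$, remove those environments as a cluster. This creates at most $R$ clusters, each of diameter at most $2\varepsilon$. Let $\mathcal C_0$ be the remainder. Every member of $\mathcal C_0$ has at most $k/R$ members of $\mathcal C_0$ within distance $\varepsilon$.

**Sets served by a sample.** Fix functions $f_\theta:\Omega\to[0,1]$. For $x\in\Omega^n$, define:

- $O(x)$, the set of $\theta$ with $\frac1n\sum_if_\theta(x_i)\le p_\theta f_\theta+3\varepsilon$;
- $U(x)$, the union of the clusters $c$ with $|c\setminus O(x)|\le\eta|c|$;
- $S(x)$, the set of $\theta\in\mathcal C_0$ for which at most $\eta k$ members $\theta'\in\mathcal C_0$ satisfy $p_{\theta'}^{\otimes n}(x)\ge p_\theta^{\otimes n}(x)$;
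- $V(x)=(U(x)\cup S(x))\cap O(x)$.

We claim that, when $X$ consists of $n$ runs,
$$\Pr_\theta[\theta\in V(X)]\ge1-2\varepsilon\qquad\text{for all }\theta. \tag{7}$$

If $\theta'$ is within $2\varepsilon$ of $\theta$, Hoeffding's inequality gives $\Pr_\theta[\theta'\notin O(X)]\le e^{-2n\varepsilon^2}\le1/R$. In particular, $\theta\notin O(X)$ has probability at most $\varepsilon$. If $\theta$ belongs to a cluster, Markov's inequality also gives $\Pr_\theta[\theta\notin U(X)]\le1/(R\eta)\le\varepsilon$.

Now let $\theta\in\mathcal C_0$. If $\theta'$ is at distance greater than $\varepsilon$, then
$$\Pr_\theta\big[p_{\theta'}^{\otimes n}(X)\ge p_\theta^{\otimes n}(X)\big]\le\Big(\sum_y\sqrt{p_\theta(y)p_{\theta'}(y)}\Big)^n\le(1-\varepsilon^2)^{n/2}\le\frac1R.$$
The count defining membership in $S(X)$ thus has mean at most $2k/R$. Hence $\Pr_\theta[\theta\notin S(X)]\le2/(R\eta)=\varepsilon$. This proves (7).

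**Counting the sets.** Considering a member of $S(x)$ of least likelihood shows that $|S(x)|\le\eta k$. Also $|U(x)\setminus O(x)|\le\eta k$. So $V(x)$ differs from a union of clusters in at most $2\eta k$ elements.

Use $\sum_{i\le zk}\binom ki\le e^{zk\log(e/z)}$ and $z\log(e/z)\le2\sqrt z$, both valid for $z\in(0,1]$. The logarithm of the number of possible sets $V(x)$ is then at most
$$R+2k\sqrt{2\eta}=R+\frac k{2r}\le\frac kr\le\log q.$$
Here we used $R\le k/R\le k/(2r)$.

**Applying domination.** Label the possible sets $V$ by distinct elements of $[q]$. Let $G_\theta$ consist of the labels of sets containing $\theta$. By (7), $N_A^\star(G,2\varepsilon)\le nM$. So with budget $nu$, paradigm $B$ can output a set $V\ni\theta$ with probability at least $1-2\varepsilon$.

For each possible $V$, fix $x^V$ with $V(x^V)=V$. Let $B$ return a uniformly chosen coordinate of $x^V$, or a fixed element on an unused label. Since $V\subseteq O(x^V)$, the output law $\nu_\theta$ satisfies
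$$\nu_\theta f_\theta\le p_\theta f_\theta+5\varepsilon\qquad\text{for all }\theta. \tag{8}$$

**Minimax.** Let $\mathcal K$ be the set of families $(\nu_\theta)$ attainable by $B$ with budget $nu$. It is convex, by private randomization, and its closure is compact. Let $\mathcal W$ be the compact convex set of families of nonnegative functions $(w_\theta)$ with $\sum_\theta\max_yw_\theta(y)\le1$.

Rescaling (8) shows that for each $w\in\mathcal W$, some $\nu\in\mathcal K$ has $\sum_\theta(\nu_\theta-p_\theta)w_\theta\le5\varepsilon$. By the minimax theorem, one $\nu$ in the closure of $\mathcal K$ satisfies this for every $w$. The maximum over $w$ equals $\max_\theta\mathrm{TV}(\nu_\theta,p_\theta)$. A sufficiently close member of $\mathcal K$ has error at most $6\varepsilon$. ∎

### A.4 Proof of Theorem 3.3

Take an $M$-budget procedure of $A$, with output laws $p_\theta$.

We first make its output space finite. Let $\mu=k^{-1}\sum_\theta p_\theta$. The densities $dp_\theta/d\mu$ may be taken in $[0,k]$. Partition the space into finitely many cells on which every density varies by at most $\varepsilon/2$. Replacing the output by a draw from $\mu$ conditioned on its cell changes each $p_\theta$ by at most $\varepsilon/2$ in total variation. It therefore suffices to simulate the cell within $\varepsilon/2$.

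Put $\varepsilon'=\varepsilon/4200$. Let $N$ be the least power of two with $N\ge(\varepsilon')^{-2}\log k$, and take $Q=k^{-1}\sum_\theta p_\theta^{\otimes N}$. Then $\mathrm{KL}(p_\theta^{\otimes N}\|Q)\le\log k$. Proposition 3.1, applied with $\varepsilon'$, gives part 1 with $K\le C\varepsilon^{-2}\log k$. This step uses only test domination.

Now let $R=64r^2/\varepsilon'$, so that $\log R\le C\log(r/\varepsilon)$. If $k<R^2$, the bound just obtained is at most $C\varepsilon^{-2}\log(r/\varepsilon)$. If $k\ge R^2$, Proposition 3.2 with $\varepsilon'$ gives a bound of that order. Taking the smaller bound proves part 1.

For part 2, we may assume that $M=N_A^\star(G,\delta)$ is finite. Apply part 1 to a procedure attaining this budget. Under each $\theta$, the probability of $G_\theta$ falls by at most $\varepsilon$. ∎

### A.5 Proof of Corollary 3.4

Let $|\Omega|=m$. Define $Q$ by choosing an empirical type uniformly, and then a sequence of that type uniformly. Under any i.i.d. law, a sequence has probability at most the reciprocal of the size of its type class. Therefore
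$$\mathrm{KL}(p_\theta^{\otimes N}\|Q)\le\log\binom{N+m-1}{m-1}\le m\log\big(e(1+N/m)\big).$$
This is at most $(\varepsilon/2100)^2N$ for some power of two $N\le Cm\varepsilon^{-2}\log(1/\varepsilon)$. Apply Proposition 3.1 to a procedure attaining $N_A^\star(G,\delta)$, when that quantity is finite. ∎

### A.6 Proof of Theorem 4.1

Let $r_0=k/\log q$ and $\gamma=8\varepsilon$. Under $\theta\in[k]$, one observation has law
$$p_\theta(x)=2^{-k}(1+\gamma x_\theta),\qquad x\in\{\pm1\}^k.$$
The objective is
$$G_\theta=\Big\{h\in\{\pm1\}^k:\ h_\theta=1,\ \sum_ih_i\le2\varepsilon k\Big\}.$$

**Upper bound for $A$.** We have $\Pr_\theta[X_\theta=1]=1/2+4\varepsilon$ and $\mathbb E_\theta(\sum_iX_i)^2=k$. Returning one observation therefore succeeds with probability at least
$$\frac12+4\varepsilon-\frac1{4\varepsilon^2k}\ge\frac12+3\varepsilon.$$

**One query.** Introduce a reference environment $0$ with uniform observations. Consider a $[q]$-valued query $\varphi$ on $n\le M$ observations, with answer laws $\nu_\theta$ and $\nu_0$.

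Under the reference, the likelihood ratios $L_\theta=\prod_{i\le n}(1+\gamma X_{i,\theta})$ are independent across $\theta$. They have mean one and second moment at most $v=e^{\gamma^2M}$. With $\sigma_{\theta,z}$ the sign of $\nu_\theta(z)-\nu_0(z)$,
$$2\sum_\theta\mathrm{TV}(\nu_\theta,\nu_0)=\mathbb E_0\sum_\theta\sigma_{\theta,\varphi}(L_\theta-1).$$

Let $\lambda=r_0^{1/4}$ and $L'_\theta=\min\{L_\theta,\lambda\}$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E_0\max_{z\in[q]}\sum_\theta\sigma_{\theta,z}(L'_\theta-\mathbb E_0L'_\theta)\le\lambda\sqrt{k\log q/2}.$$
Since $(x-\lambda)_+\le x^2/(4\lambda)$, the centered remainders contribute at most $kv/(2\lambda)$. Hence
$$\frac1k\sum_\theta\mathrm{TV}(\nu_\theta,\nu_0)\le\frac\lambda{2\sqrt{2r_0}}+\frac v{4\lambda}\le v\,r_0^{-1/4}. \tag{9}$$

**Adaptive procedures.** An $M$-budget procedure makes at most $M$ queries. Couple its executions under $\theta$ and $0$ with the same private randomness, coupling answers maximally until they first differ. The probability of a difference is at most the expected sum of the one-query distances along the reference execution. By (9), its average over $\theta$ is at most $Mv\,r_0^{-1/4}$.

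Any fixed output lies in $G_\theta$ for at most a fraction $1/2+\varepsilon$ of the environments. The average success probability is therefore at most
$$\frac12+\varepsilon+Mv\,r_0^{-1/4}.$$
Failure probability at most $\delta+\varepsilon$ requires success probability at least $1/2+2\varepsilon$. Thus $Mv\ge\varepsilon r_0^{1/4}$.

Finally, $M\le v/\gamma^2$ and $r_0\ge\varepsilon^{-24}$, so
$$e^{128\varepsilon^2M}=v^2\ge64\,\varepsilon^3r_0^{1/4}\ge r_0^{1/8}.$$
Taking logarithms gives $M\ge\log r_0/(1024\,\varepsilon^2)$. ∎

### A.7 Proof of Proposition 4.2

Under $\theta\in[k]$, let an observation be uniform on $[k]\setminus\{\theta\}$, and set $G_\theta=[k]\setminus\{\theta\}$. One observation always succeeds in $A$.

Consider a query on $n$ observations. Since $q<k$, two of the $k$ constant sequences receive the same answer. Under every $\theta$, at least one of these two sequences has probability $(k-1)^{-n}$. So this answer has probability at least $(k-1)^{-n}$ in every environment.

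Fix the private randomness of an $M$-budget procedure, and follow such an answer at each query. The resulting path has probability at least $(k-1)^{-M}$ under every $\theta$. Its output $h$ fails under $\theta=h$. Averaging over environments and private randomness shows that the worst-case failure probability is at least $(k-1)^{-M}/k$. Requiring this to be at most $\delta$ gives the stated bound. ∎
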